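# Non-Adaptive Algorithms for Online Steiner Tree with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to use predicted terminals in online Steiner tree is to fix a tree on them and let each arrival buy its path in that tree. Xu and Moseley showed that with the minimum spanning tree, the competitive ratio of this rule is linear in the prediction error. They then replaced the rule with an adaptive one. This paper asks whether it is enough to replace the tree.

Let $W$ be the weight of the minimum spanning tree of a rooted metric. For every $\varepsilon$ we construct a random spanning tree that connects each set $S$ to the root at expected cost $O(\log \frac1\varepsilon)\,\mathrm{MST}(S)+\varepsilon W$. The bound does not depend on the number of points, and no adaptive algorithm does better. We also show that one deterministic tree, with no parameter, serves every $S$ within a factor polylogarithmic in $W/\mathrm{MST}(S)$. The random tree gives tight bounds for fixed trees and tours under arbitrarily correlated demand.

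## 1 Introduction

A prediction lets an online algorithm do part of its work in advance. In network design it is useful to do all of it in advance, by giving each potential client a route that does not depend on the other clients. This paper studies the cost of such a commitment when the prediction is wrong.

**Online Steiner Tree with Predictions.** Terminals from a set $T$ arrive one by one in a metric space, and each must be connected to the earlier ones. The optimal competitive ratio is $\Theta(\log|T|)$ (Imase and Waxman 1991). Xu and Moseley (2022) supply a predicted set $\hat T$ with error $\eta=\max(|T|,|\hat T|)-|T\cap\hat T|$. Their first algorithm, OAPT, connects predicted terminals along the minimum spanning tree of $\hat T$ and the other terminals greedily. Its ratio is $\Theta(\eta)$. Their second algorithm reaches $O(\log\eta)$ by choosing each route according to the earlier arrivals.

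Later algorithms are also adaptive (Azar, Panigrahi, and Touitou 2022; Bernardini et al. 2022; Ameli, Sanità, and Venzin 2025). Their bounds charge for absent predicted terminals either through the logarithm of their number or linearly in the cost of reaching them.

**Fixed Trees.** A rooted tree that is chosen before the terminals are known is called a universal Steiner tree (Jia et al. 2005). On $n$ points, a random tree achieves ratio $O(\log n)$ (Fakcharoenphol, Rao, and Talwar 2004), which is tight (Bhalgat, Chakrabarty, and Khanna 2011). A deterministic tree achieves $O(\log^2n)$ (Gupta, Hajiaghayi, and Räcke 2006). Random trees with polylogarithmic stretch can also be made light (Bartal, Filtser, and Neiman 2016). For a set that costs a $1/\rho$ fraction of the whole metric, these results give nothing better than $O(\min\{\rho,\log n\})$.

For random terminals, constant factors are known when the points appear independently (Karger and Minkoff 2000; Garg et al. 2008; Shmoys and Talwar 2008). Under correlation, the general bounds we know for a fixed tour are $O(\log n)$ (Schalekamp and Shmoys 2008) and a factor linear in the number of scenarios (van Ee et al. 2018).

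None of this explains why OAPT fails. Is the fault in following a fixed tree, or only in following the minimum one?

### 1.1 Results

Let $W=\mathrm{MST}(\hat T)$, and let $S\subseteq\hat T$ be the set of predicted terminals that arrive. Trees are rooted at a point of $S$; online, this is the first point of $S$ to arrive. As in OAPT, any pair of points may be a tree edge.

- For every $\varepsilon$ there is a random tree with expected cost $O(\log\frac1\varepsilon)\,\mathrm{MST}(S)+\varepsilon W$ on every $S$. It can be sampled in polynomial time, and the tradeoff is optimal even among adaptive algorithms. For a given $\rho$, this improves $\min\{\rho,\log n\}$ to $\log\rho$.
- There is a deterministic tree with cost $O(\log^3\frac1\varepsilon)\,\mathrm{MST}(S)+\varepsilon W$. There is also a single tree whose ratio is $O(\log^{13}(2+W/\mathrm{MST}(S)))$ for all $S$ at once. These two are existence results.
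- Changing only the tree lowers the ratio of OAPT to $\mathrm{polylog}(\eta)$. If a bound $\bar\eta\ge\eta$ is known, a random tree gives $O(\log\bar\eta)$.
- If every point appears with probability at least $\theta$, under any correlations, a fixed tree or tour loses a factor $O(\log\frac2\theta)$. With $s$ scenarios it loses $O(\log s)$. Both bounds are tight.

A random hierarchical partition pays at every distance scale, and it pays more where balls gain points quickly. Our construction pays only where the *probability that a ball is needed* doubles. That can happen only $\log\frac1\varepsilon$ times around any point.

Several ingredients are borrowed. Backbones for geometrically growing demand resemble the layers of Guha, Meyerson, and Munagala (2001). We choose them by filtering (Shmoys, Tardos, and Aardal 1997) and bound them with moats (Goemans and Williamson 1995). The telescoping of cut probabilities follows Fakcharoenphol, Rao, and Talwar. The use of several hierarchies in Section 3 follows Gupta, Hajiaghayi, and Räcke.

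## 2 A Random Fixed Tree

Let $(X,d)$ be a metric on $n\ge2$ points with root $o$, and let $W=\mathrm{MST}(X)$. A *terminal set* is a subset of $X$ that contains $o$. For a spanning tree $\mathcal T$ on $X$, let $\mathcal T[S]$ be its smallest subtree containing $S$, and let $c(\cdot)$ denote total length.

**Theorem 1.** *For every $\varepsilon\in(0,\frac12]$ one can sample, in time polynomial in the input size and $1/\varepsilon$, a spanning tree $\mathcal T$ such that every terminal set $S$ satisfies*
$$\mathbb E\,c(\mathcal T[S])\le O(\log\tfrac1\varepsilon)\,\mathrm{MST}(S)+\varepsilon W.$$

### 2.1 Preliminaries

Balls $B(u,r)$ are closed. We use that $\mathrm{MST}(A)\le2\,\mathrm{MST}(A')$ for $A\subseteq A'$, and that $\mathrm{MST}$ is subadditive on terminal sets. Write $\chi^S$ for the incidence vector of a fixed minimum spanning tree of $S$.

A *routing tree* $R$ is a rooted tree whose nodes are placed at points of $X$, possibly several at one point. Its root is placed at $o$, and each $u\ne o$ has its own leaf placed at $u$. An edge costs the distance between its ends. The *route* of $u$ is the path from its leaf to the root. A set $S$ *uses* the nodes on the routes of its points, and these routes form $R[S]$.

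**Lemma 2.** *A routing tree $R$ can be turned in polynomial time into a spanning tree $\mathcal T$ on $X$ with $c(\mathcal T[S])\le8c(R[S])$ for all $S$.*

*Proof.* Gupta (2001) shows that, given a weighted tree and a subset of its nodes, one can efficiently find a weighted tree on that subset whose distances are between 1 and 8 times the original ones. Apply this to the leaves and the root. The subtree spanning $S$ in any tree has half the length of the shortest tour of $S$ in that tree, so its weight grows by a factor of at most 8. Resetting the edge weights to $d$ only lowers them. ∎

The next lemma is the partition of Călinescu, Karloff, and Rabani (2001), analyzed as in Mendel and Naor (2007).

**Lemma 3.** *For positive weights $\mu$ on $X$ and $r>0$, there is a random partition $P$ into clusters of diameter at most $r$ such that, for $\delta\le r/8$,*
$$\Pr[B(u,\delta)\not\subseteq P(u)]\le\frac{8\delta}{r}\ln\frac{\mu(B(u,r))}{\mu(B(u,r/8))}.$$

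*Proof.* Order the points by independent exponential clocks with rates $\mu$. Draw $\lambda$ uniformly from $[r/4,r/2]$, and assign each point to the first point within distance $\lambda$ of it. The ball stays whole if the first point of $B(u,\lambda+\delta)$ lies in $B(u,\lambda-\delta)$. Given $\lambda$, this fails with probability at most $\ln\mu(B(u,\lambda+\delta))-\ln\mu(B(u,\lambda-\delta))$. Average over $\lambda$. ∎

### 2.2 Warm-up: Backbones for a Known Load

Fix an integer $t\ge1$ and put $q_j=2^{j-t}$ for $0\le j\le t$. A *load* is a vector $x$ of nonnegative edge capacities in which every cut has capacity at least $q_0$. One may think of $x_{uv}$ as the probability that the optimum uses $uv$. We first build a tree for a given load. Define
$$L=\sum_{\{u,v\}}x_{uv}\,d(u,v),\qquad \mu(u)=\sum_v x_{uv}\,d(u,v),$$
so that $\mu(X)=2L$.

For nonempty $A\subseteq X$, let $p(A)=p_x(A)$ be the smaller of 1 and the least capacity of a cut separating $A$ from $o$. Put $p(A)=1$ if $o\in A$. The *rank* of $A$ is the largest $j$ with $p(A)\ge q_j$. It is monotone under inclusion, and a set of rank less than $t$ does not contain $o$.

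Let $h_j(u)$ be the least $r\ge0$ for which $B(u,r)$ has rank at least $j$. The function $h_j$ is 1-Lipschitz, and $h_j(u)\le d(u,o)$.

**Lemma 4.** *If $o\notin B(u,2r)$, then $\mu(B(u,2r))\ge r\,p(B(u,r))$.*

*Proof.* For each $s\in[r,2r]$, the cut around $B(u,s)$ has capacity at least $p(B(u,r))$. An edge $zz'$ crosses these cuts for a range of $s$ of length at most $d(z,z')$. Integrate over $s$. ∎

The *backbone* $K_j$ is chosen as follows. Start with $\{o\}$, scan the points in nondecreasing order of $h_j$, and add $u$ if it is farther than $4h_j(u)$ from the current set. Then $d(u,K_j)\le4h_j(u)$ for all $u$. The balls $B(w,2h_j(w))$ with $w\in K_j\setminus\{o\}$ are disjoint and avoid $o$.

**Lemma 5.** *Let $Y\subseteq K_j\setminus\{o\}$, let $S$ be a terminal set, and let $Z=\bigcup_{w\in Y}B(w,\max\{d(w,S),2h_j(w)\})$. Then*
$$\mathrm{MST}(Y\cup S)\le\mathrm{MST}(S)+4\mu(Z)/q_j.$$
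*In particular, $\mathrm{MST}(K_j)\le8L/q_j$.*

*Proof.* Join the points of $Y\cup S$ at distance at most $2s$, and let $N(s)$ count the components that miss $S$. Kruskal's algorithm connects $Y$ to $S$ at cost $2\int_0^\infty N(s)\,ds$.

Components in which every point has $h_j(w)>s$ contribute at most $\sum_{w\in Y}h_j(w)$ to the integral. By Lemma 4 and disjointness, this is at most $\mu(Z)/q_j$.

For any other counted component $D$, the set $D^s=\{z:d(z,D)\le s\}$ lies in $Z$, avoids $o$, and has cut capacity at least $q_j$. For fixed $s$ these sets are disjoint. If $z\in D^s$, then $D$ contains a nearest point of $Y$ to $z$. So $z\in D^s$ and $z'\notin D^s$ imply $d(z,Y)\le s<d(z,Y)+d(z,z')$. Integrating the cut capacities shows that these components also contribute at most $\mu(Z)/q_j$. ∎

For $j<t$ we cut the backbone into pieces that are too small to reach rank $j+1$. Put
$$g_j=h_{j+1}/4096,\qquad U_j=\{w\in K_j:2h_j(w)<g_j(w)\}.$$
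Add a vertex $*$ joined to each $w\in U_j$ by an edge of length $g_j(w)$. Let $M_j$ be a minimum spanning tree on $U_j\cup\{*\}$.

Scan an Euler tour of the doubled tree $M_j$, starting at $*$. When the scan meets an unassigned point $a$, make it a *head*. Its *stretch* is the shortest subwalk from there that has length at least $g_j(a)$ or ends at $*$. Assign to $a$ all unassigned points that occur before the last position of the stretch, and resume the scan at that position. The assigned points, joined in order of appearance, form a path of length less than $g_j(a)$. We call it the *segment* of $a$.

**Lemma 6.** *The points on the stretch of $a$ lie in $B(a,3g_j(a))$. If $\mathcal A$ is a set of heads of $U_j$ and $Y$ is the set of points on their stretches, then $\sum_{a\in\mathcal A}g_j(a)\le12\,\mathrm{MST}(Y\cup S)$ for every terminal set $S$.*

*Proof.* An edge $ww'$ of $M_j$ has length at most $\max\{g_j(w),g_j(w')\}$, by the cycle property applied to $w,w',*$. Since $g_j$ is $\frac1{4096}$-Lipschitz, the first claim follows. The Lipschitz property also shows that every stretch has length at least $g_j(a)/2$, even if it ends at $*$.

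Each edge of $M_j$ is traversed twice. So the sum is at most 4 times the weight of the edges of $M_j$ inside $Y\cup\{*\}$. These edges belong to a minimum spanning tree of $Y\cup\{*\}$. For any $w\in Y$, that tree weighs at most $\mathrm{MST}(Y)+d(w,o)\le3\,\mathrm{MST}(Y\cup S)$. ∎

### 2.3 A Fixed Tree for a Known Load

Segments will carry a route across the scales where the rank does not change. At the remaining scales we use random partitions, unless there is enough mass nearby to pay for a hub.

Put $r_i=16^i$ for $i\in\mathbb Z$, and let $j_i(y)$ be the rank of $B(y,r_i)$. A pair $(y,i)$ is

- *steady* if $j_{i+1}(y)=j_{i+5}(y)$;
- *heavy* if $r_i\,p(B(y,r_{i+2}))\le4\mu(B(y,r_i))$;
- a *candidate* if it is heavy and not steady.

The *hubs* of level $i$ are a maximal set of candidates $(y,i)$ at mutual distance greater than $2r_i$. Every candidate is then within $2r_i$ of a hub of its level. Since a hub $(y,i)$ is not steady,
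$$j_i(z)<j_{i+6}(z)\qquad\text{for all }z\in B(y,r_i).\tag{1}$$

**Lemma 7.** *Let $a$ be a head of $U_j$, and let $i$ be least with $r_i\ge g_j(a)$. Then $(a,i)$ is a candidate.*

*Proof.* We have $r_{i+2}<h_{j+1}(a)\le r_{i+3}$. So the pair is not steady, and $p(B(a,r_{i+2}))<2q_j$. Since $h_j(a)<r_i/2$, Lemma 4 gives $\mu(B(a,r_i))\ge r_iq_j/2$. ∎

A point $u$ is *ready at level $k$* if $(u,k+2)$ is steady or a hub of level $k+2$ lies within $2r_{k+2}$ of $u$. Let $e(y,i)$ be the first level $k\ge i$ at which $y$ is ready. At each earlier level $k\ge i$ we have $j_{k+3}(y)<j_{k+7}(y)$, so
$$e(y,i)\le i+4t.\tag{2}$$

Choose $i_0$ so that $nr_{i_0}\le L$ and $r_{i_0+5}$ is below the least distance in $X$. All hubs then have level above $i_0$. The leaf of $u\ne o$ is the pair $(u,i_0)$. Leaves and hubs are called *stations*. Everything so far is deterministic.

**Fixed Tree on Predicted Terminals (FTPT):** For each $k\ge i_0$, draw a partition $P_k$ from Lemma 3 with $r=r_k$. A cluster of $P_k$ is *final* if it contains a point that is ready at level $k$. The *label* of $u$ at level $k$ is
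$$\sigma_k(u)=(P_k(u),P_{k+1}(u),\dots,P_f(u)),$$
where $f\ge k$ is the first level at which $P_f(u)$ is final. Clusters are tagged with their levels.

The nodes are the stations, the distinct labels, and a copy $w^{(j)}$ of each $w\in U_j$ for $j<t$ and of each $w\in K_t$ for $j=t$. A label is placed at any point of its first cluster. The parent of a station $(y,i)$ is $\sigma_i(y)$. The parent of a label with several clusters is obtained by deleting the first one. For a label that consists of one final cluster of level $k$, fix a ready point $u$ in that cluster.

- **Case 1:** If $(u,k+2)$ is steady, let $j=j_{k+3}(u)$. The parent is $w^{(j)}$, where $w$ is a nearest point of $K_j$ to $u$.
- **Case 2:** Otherwise the parent is a hub of level $k+2$ within $2r_{k+2}$ of $u$.

Each segment is directed toward its head $a$. The parent of the head is a hub of level $i$ within $2r_i$ of $a$, with $i$ as in Lemma 7. The copy of $K_t$ is joined by a minimum spanning tree directed toward the root $o^{(t)}$. Nodes that cannot be reached from a leaf are discarded. The labels $\sigma_i(y),\dots,\sigma_f(y)$ that follow a station form its *run*. Note that $f\le e(y,i)$.

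**Lemma 8.** *FTPT produces a routing tree $R$ with the following properties.*

1. *The parent edge of a station or label of level $k$ costs $O(r_k)$. A segment of $U_j$ with head $a$, together with its hub edge, costs at most $33g_j(a)$.*
2. *If the route of $v$ passes a station $(y,i)$, then $d(v,y)\le r_{i+1}$.*
3. *If the route of $v$ enters a segment of $U_j$ with head $a$, then $d(v,a)\le2g_j(a)$.*

*Proof.* Part 1 follows from the definitions, using $d(u,w)\le4h_j(u)\le4r_{k+3}$ in Case 1. For the rest, follow the route of $v$ from one station to the next. Part 2 holds at the leaf. Suppose it holds at $(y,i)$, and the run ends at level $k\ge i$ with ready point $u$. Then $d(v,u)\le r_{k+1}+r_k$.

In Case 2, the next station has level $k+2$ and is within $r_{k+3}$ of $v$. In Case 1 with $j=t$, the route continues in $K_t$ to the root.

In Case 1 with $j<t$, we have $h_j(w)\le5r_{k+3}$ and $h_{j+1}(w)>r_{k+7}-4r_{k+3}$. Thus $g_j(w)>15r_{k+3}$ and $w\in U_j$, so the parent exists. Let $a$ be the head of $w$. Then $d(w,a)<g_j(a)$, and the Lipschitz property gives $g_j(a)>14r_{k+3}$. Hence $d(v,a)\le5r_{k+3}+g_j(a)\le2g_j(a)$. The next station has a level $i'$ with $r_{i'}\ge g_j(a)$. So $i'>k$, and that station is within $4r_{i'}$ of $v$.

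Station levels increase along the route, and there are finitely many hubs. The route therefore reaches the root. ∎

Call $u$ *exposed at level $k$* if some $y\in B(u,r_k)$ is not ready at level $k-1$. Put $\Delta_k(u)=j_{k+7}(u)-j_{k-1}(u)$, so that $\sum_k\Delta_k(u)\le8t$. At exposed points, growth in rank controls growth in mass.

**Lemma 9.** *If $u$ is exposed at level $k$, then $d(u,o)>r_k$ and $\Delta_k(u)\ge1$. Moreover, for all $\delta\ge0$,*
$$\Pr[B(u,\delta)\not\subseteq P_k(u)]\le48\,\Delta_k(u)\,\delta/r_k.$$

*Proof.* Take $y$ as in the definition. The pair $(y,k+1)$ is neither steady nor a candidate, so it is not heavy. Since it is not steady,
$$j_{k+1}(u)\le j_{k+2}(y)<j_{k+6}(y)\le j_{k+7}(u).$$
This gives the first two claims. Since it is not heavy,
$$\mu(B(u,r_k))\le\mu(B(y,r_{k+1}))\le4r_k\,p(B(u,r_{k+4})).$$
Lemma 4 gives $\mu(B(u,r_k/8))\ge r_{k-1}\,p(B(u,r_{k-1}))$. The ratio of the two masses is at most $2^{7+\Delta_k(u)}\le e^{6\Delta_k(u)}$. For $\delta\le r_k/8$ apply Lemma 3. For larger $\delta$ the stated bound exceeds 1. ∎

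Define the *price* of a hub by
$$b(y,i)=r_i\Big(1+\sum_{k=i+2}^{e(y,i)}\Delta_k(y)\Big).$$

**Lemma 10.** *The parent edges of the stations and labels used by $S$ have expected total cost*
$$O\Big(L+t\,\mathrm{MST}(S)+\sum_{\text{hubs }(y,i):\ d(y,S)\le r_{i+1}}b(y,i)\Big).$$

*Proof.* By Lemma 8, every used hub occurs in the sum. A used station $(y,i)$ and the labels of levels $i$ and $i+1$ on its run cost $O(r_i)$. For a hub this is covered by its price. For all leaves together it is $O(nr_{i_0})=O(L)$.

Form an auxiliary tree $H$. Start with a minimum spanning tree of $S$ rooted at $o$. For each used hub $(y,i)$, attach a new pendant vertex at $y$ to a nearest point of $S$. This edge has length at most $r_{i+1}$.

Each remaining used label is $\sigma_k(y)$ for a used station $(y,i)$ whose run ends at a level $f\ge k\ge i+2$. Choose one such station for the label. Walk in $H$ from its vertex toward $o$, until the first edge $uu'$ with
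$$\sigma_k(y)=\sigma_k(u)\ne\sigma_k(u').$$
This edge exists because $y$ is not ready at level $k-1$, so $d(y,o)>r_k$ by Lemma 9.

Some level $k'\in[k,f]$ has $P_{k'}(u)\ne P_{k'}(u')$. The point $y$ is not ready at level $k'-1$ and $d(u,y)\le r_k$, so $u$ is exposed at level $k'$. Charge the cost $O(r_k)$ of the label to the pair $(uu',k')$. For each $k\le k'$, only the label $\sigma_k(u)$ can charge this pair. The pair therefore receives $O(r_{k'})$ in total, and only if $P_{k'}$ separates $u$ from $u'$. By Lemma 9 its expected charge is $O(d(u,u')\,\Delta_{k'}(u))$.

For the edges of the spanning tree of $S$, these charges sum to $O(t)\,\mathrm{MST}(S)$. The pendant edge of a hub $(y,i)$ lies only on walks that start at that hub. It is charged only for $i+2\le k'\le e(y,i)$, and so receives $O(b(y,i))$ in expectation. ∎

**Lemma 11.** $\displaystyle\sum_{\text{hubs }(y,i)}b(y,i)\,p(B(y,r_{i+1}))\le160\,tL.$

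*Proof.* Hubs are heavy, so the left side is at most
$$4\sum_z\mu(z)\sum_{\text{hubs }(y,i):\ z\in B(y,r_i)}b(y,i)/r_i.$$
Fix $z$ and put $\Delta'_k=j_{k+8}(z)-j_{k-2}(z)$, so that $\sum_k\Delta'_k\le10t$. For a hub in the inner sum, inclusion of balls gives $\Delta_k(y)\le\Delta'_k$ when $k\ge i+2$. Also $\Delta'_i\ge1$ by (1). Therefore $b(y,i)/r_i\le\sum_{k=i}^{e(y,i)}\Delta'_k$.

The inner sum has at most one hub per level. Suppose it contains $(y,i)$ and $(y',i')$ with $i'\ge i+2$. Then $d(y,y')\le2r_{i'}$, so $y$ is ready at level $i'-2$ and $e(y,i)<i'$. Each $k$ thus lies in at most two of the intervals $[i,e(y,i)]$. The inner sum is at most $20t$, and $\mu(X)=2L$. ∎

**Lemma 12.** *There is an absolute constant $C$ with the following property. For every load $x$ one can compute in polynomial time a list of nonempty sets $B\subseteq X$, with prices $b_B\ge0$, such that $\sum_Bb_B\,p_x(B)\le CtL$ and, for every terminal set $S$,*
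$$\mathbb E\,c(R[S])\le Ct\,\mathrm{MST}(S)+\sum_{B:\ B\cap S\ne\emptyset}b_B.$$

*Proof.* List $X$ with price $O(L)$. This pays for $K_t$, by Lemma 5, and for the first term of Lemma 10. For each hub list $B(y,r_{i+1})$ with price $O(b(y,i))$. For each head $a$ of $U_j$ list $B(a,2g_j(a))$ with price $33g_j(a)$. Lemmas 8 and 10 give the second inequality.

For the first, Lemma 11 handles the hubs. The balls of the heads of $U_j$ have $p<2q_j$, and their prices sum to $O(L/q_j)$ by Lemmas 5 and 6. So each $j<t$ contributes $O(L)$. The whole construction needs only polynomially many minimum cuts and spanning trees. ∎

### 2.4 Removing the Knowledge of the Load

**Proof of Theorem 1.** Let $\xi$ range over the cube $[0,1]^{\binom X2}$, and define $p_\xi$ by the same formula as $p_x$. The function $\xi\mapsto p_\xi(B)$ is concave and nondecreasing. It equals 1 at $\chi^S$ whenever $S$ meets $B$.

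We run $N$ rounds of projected gradient ascent on the cube. In round $s$, with current point $\xi_s$, apply Lemma 12 to the load $\xi_s+q_0\chi^X$. Use its prices to define
$$F_s(\xi)=\sum_Bb_B\,p_\xi(B)-Ct\langle d,\xi\rangle.$$
By Lemma 12 and monotonicity, $F_s(\xi_s)\le Ctq_0W$.

Every distance is at most $W$, and $\sum_Bb_B\le CtL/q_0$. So $F_s$ has supergradients of norm at most $\Gamma=\mathrm{poly}(n,2^t)\,W$, and they can be computed from minimum cuts. The cube has diameter at most $n$. The regret bound of Zinkevich (2003), which allows $F_s$ to depend on $\xi_s$, states that
$$\max_\xi\frac1N\sum_sF_s(\xi)\le\frac1N\sum_sF_s(\xi_s)+O(\Gamma n/\sqrt N).$$
For $N=\mathrm{poly}(n,2^t)$ the right side is at most $(Ct+1)q_0W$.

Choose a round uniformly at random and run FTPT on its load. Taking $\xi=\chi^S$ gives
$$\mathbb E\,c(R[S])\le2Ct\,\mathrm{MST}(S)+(Ct+1)2^{-t}W.$$
Apply Lemma 2, with $t=O(\log\frac1\varepsilon)$ chosen so that $8(Ct+1)2^{-t}\le\varepsilon$. ∎

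The diamond graphs of Imase and Waxman (1991) show that Theorem 1 is tight. The Appendix gives the standard argument with the parameters needed here.

**Theorem 13.** *For every $\ell\ge1$ there is a rooted metric with $W\le2^\ell$ that is covered by $2^\ell$ terminal sets, each with $\mathrm{MST}(S)=1$. On a uniformly random one of these sets, suitably ordered, every online algorithm pays at least $\ell/4$ in expectation.*

With $\varepsilon=2^{-\ell}$, the factor in Theorem 1 must therefore be at least $\ell/4-1$.

## 3 A Deterministic Fixed Tree

**Theorem 14.** *For every $\varepsilon\in(0,\frac12]$ there is a spanning tree $\mathcal T$ with $c(\mathcal T[S])\le O(\log^3\frac1\varepsilon)\,\mathrm{MST}(S)+\varepsilon W$ for all terminal sets $S$.*

Section 2 used randomness in the load and in the partitions. We remove these in turn. For a load $x$ define
$$G_x(S)=\sum_{z\in X}\frac{\mu(z)}{p(B(z,d(z,S)))}.$$

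**Lemma 15.** *There is a load with $L\le(t+1)q_0W$ and $G_x(S)\le2(t+1)(\mathrm{MST}(S)+q_0W)$ for all terminal sets $S$.*

*Proof.* For a distribution $\pi$ on terminal sets, let $x_\pi=\mathbb E_\pi\chi^S+q_0\chi^X$. Under this load,
$$p(B(z,r))\ge\max\{q_0,\ \Pr\nolimits_\pi[d(z,S)\le r]\}.$$
A distribution function evaluated at its own random variable stochastically dominates a uniform variable. Hence
$$\mathbb E_\pi G_{x_\pi}(S)\le\mu(X)\int_0^1\frac{ds}{\max\{q_0,s\}}\le2(t+1)\big(\mathbb E_\pi\mathrm{MST}(S)+q_0W\big).$$
The function $\phi(S,\pi)=G_{x_\pi}(S)-2(t+1)\,\mathrm{MST}(S)$ is continuous in $\pi$. By Kakutani's fixed point theorem, some $\pi$ is supported on the maximizers of $\phi(\cdot,\pi)$. For this $\pi$ the maximum equals the mean, which proves the second bound. The first follows from $G_x(\{o\})=2L$. ∎

Fix this load and write $G=G_x$.

**Lemma 16.** *For every choice of the partitions, the hubs $(y,i)$ used by $S$ satisfy $\sum r_i=O(G(S))$. The segments used by $S$, with their hub edges, cost $O(t\,\mathrm{MST}(S)+G(S))$.*

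*Proof.* Write $p_z=p(B(z,d(z,S)))$. A hub is heavy, so
$$r_i\le4\sum_{z\in B(y,r_i)}\frac{\mu(z)}{p(B(z,2r_{i+1}))}.$$
Fix $z$, and let $i_1<i_2<\cdots$ be the levels of the used hubs with $z\in B(y,r_i)$. By Lemma 8, each radius $2r_{i_s+1}$ is at least $d(z,S)$. By (1) applied at level $i_{s+2}$, the rank of $B(z,2r_{i_s+1})$ rises when $s$ increases by 7. The terms of $z$ therefore sum to $O(\mu(z)/p_z)$.

Now fix $j<t$, and apply Lemmas 6 and 5 to the used heads of $U_j$. Their segments and hub edges cost $O(\mathrm{MST}(S)+\mu(Z_j)/q_j)$, where $Z_j$ is the set from Lemma 5. A used head has $d(a,S)\le2g_j(a)$, and its stretch lies within $3g_j(a)$ of it. So each $z\in Z_j$ is within $8g_j(a)$ of a used head $a$, and $B(z,d(z,S))\subseteq B(a,18g_j(a))$. This ball has rank at most $j$, so $p_z<2q_j$. Summing a geometric series for each $z$ gives $\sum_j\mu(Z_j)/q_j\le4G(S)$. ∎

**Proof of Theorem 14.** Draw $18t$ independent copies of the partitions, each with its own label nodes. Put $\delta_k=r_k/(800t)$. A station $(y,i)$ is *padded* in a copy if $B(y,\delta_k)\subseteq P_k(y)$ for all $i<k\le e(y,i)$. By Lemma 9 this fails with probability at most $48\cdot8t/(800t)<\frac12$. Each station takes its run in a copy where it is padded, or in the first copy if there is none. The proofs of Lemmas 8 and 16 are unaffected.

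*Stations that are padded in no copy.* By (1), each point lies in the ball $B(y,r_i)$ of at most $6t$ hubs. Heaviness then gives $\sum r_i=O(t2^tL)$ over all stations. By (2), a station and its run cost $O(2^{16t}r_i)$. A station is padded in no copy with probability at most $2^{-18t}$. So all such stations and their runs have expected total cost $O(L)$. Fix an outcome that meets this bound. It does not depend on $S$.

*Low labels.* Call a level-$k$ label on the run of $(y,i)$ low if $\delta_k<4r_{i+1}$. A station and its low labels cost $O(tr_i)$. By Lemma 16, the total over the used stations is $O(t)(G(S)+L)$.

*Other labels.* Fix a copy, and let $N_k$ count its remaining used labels of level $k$. For each of them choose a used, padded station $(y,i)$ on whose run it lies. Choose also a point of $S$ within $r_{i+1}\le\delta_k/4$ of $y$. Two different labels first differ at a level $k'\ge k$ that belongs to both runs. By padding, their stations are more than $\delta_k$ apart. The chosen points of $S$ are thus more than $\delta_k/2$ apart.

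Take a path through $S$ that ends at $o$ and has length at most $2\,\mathrm{MST}(S)$. Each chosen point reserves the next $\delta_k/2$ of its length. The reserved portions are disjoint. They fit on the path because the chosen points are exposed at level $k$, and so are farther than $r_k$ from $o$. If an edge $uu'$ overlaps a reserved portion, its first endpoint $u$ is within $\delta_k$ of the corresponding station, and so is exposed at level $k$. Therefore
$$N_k\,\delta_k/2\le\sum_{uu'}d(u,u')\,\Delta_k(u).$$
Summing over $k$ gives $\sum_kN_kr_k=O(t^2)\,\mathrm{MST}(S)$ for each copy.

Adding all copies, the segments and $K_t$, and using Lemma 15, we obtain
$$c(R[S])\le O(t^3)\,\mathrm{MST}(S)+O(t^2)\,2^{-t}W.$$
Apply Lemma 2 with a suitable $t=O(\log\frac1\varepsilon)$. ∎

We can now remove the parameter.

**Theorem 17.** *Every rooted metric has a spanning tree $\mathcal T$ such that, for all terminal sets $S\ne\{o\}$,*
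$$c(\mathcal T[S])\le O\big(\log^{13}(2+W/\mathrm{MST}(S))\big)\cdot\mathrm{MST}(S).$$

*Proof.* We first confine the additive error to a core. Take a tree $\mathcal T'$ from Theorem 14 with $c(\mathcal T'[S])\le\alpha\,\mathrm{MST}(S)+\varepsilon W/2$. Let $A$ maximize $c(\mathcal T'[A])-2\alpha\,\mathrm{MST}(A)$ over terminal sets. The maximum is nonnegative, so $c(\mathcal T'[A])\le\varepsilon W$. By maximality and subadditivity,
$$c(\mathcal T'[A\cup S])-c(\mathcal T'[A])\le2\alpha\,\mathrm{MST}(S).$$
Call the vertex set of $\mathcal T'[A]$ the *core*. The other edges form a forest that connects every $S$ to the core at cost at most $2\alpha\,\mathrm{MST}(S)$.

Put $X_0=X$ and $t_s=2^{2^s}$. For $s\ge1$, apply this step to $X_{s-1}$ with $\varepsilon=2^{-t_s}$, obtaining a core $X_s$ and a forest $E_s$. Then $\mathrm{MST}(X_s)\le2^{-t_s}W$. Eventually $X_s=\{o\}$, so the forests together form a spanning tree $\mathcal T$.

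Let $S_0=S$, and let $S_s$ be the set of points where the paths from $S$ first meet $X_s$. The cost $c_s$ paid in $E_s$ is $O(t_s^3)\,\mathrm{MST}(S_{s-1})$, and $\mathrm{MST}(S_s)\le2(\mathrm{MST}(S_{s-1})+c_s)$. Since $t_1\cdots t_m\le t_m^2$,
$$c_1+\dots+c_m\le2^{O(m)}t_m^6\,\mathrm{MST}(S)=O(t_m^{6.5})\,\mathrm{MST}(S).$$
The later forests have total weight $\sum_{s\ge m}O(t_s^6)\,2^{-t_s}W=O(2^{-t_m/2}W)$.

Choose the least $m\ge1$ with $t_m\ge2\log_2(W/\mathrm{MST}(S))$. The later forests then cost $O(\mathrm{MST}(S))$, and $t_m=O(\log^2(2+W/\mathrm{MST}(S)))$. ∎

## 4 Predicted and Learned Terminals

We first return to OAPT. Its tree is now chosen when the first predicted terminal $o$ arrives, and it is never changed.

**Corollary 18.** *With a suitable deterministic tree, OAPT is $O(\log^{13}(\eta+2))$-competitive. Given $\bar\eta\ge\eta$, a random tree makes it $O(\log(\bar\eta+2))$-competitive.*

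*Proof.* The greedy connections cost $O(\log(\eta+2))\,\mathrm{OPT}$, as shown by Xu and Moseley (2022). The other connections buy $\mathcal T[S]$ for $S=T\cap\hat T$, and $\mathrm{MST}(S)\le2\,\mathrm{OPT}$.

Split $\hat T$ into rings $X_b=\{o\}\cup\{u\in\hat T:2^{b-1}<d(u,o)\le2^b\}$ and build a separate tree on each. Let $S_b=S\cap X_b$. If $S_b\ne\{o\}$, then
$$\mathrm{MST}(X_b)\le\mathrm{MST}(S_b)+\eta2^b\le(1+2\eta)\,\mathrm{MST}(S_b).$$
So Theorem 17, or Theorem 1 with $\varepsilon=1/(2\bar\eta+2)$, gives the claimed ratio on each ring.

It remains to bound $\sum_b\mathrm{MST}(S_b)$. Take a path from $o$ through $S$ of length at most $2\,\mathrm{MST}(S)$, and interpolate $d(\cdot,o)$ linearly along it. Let zone $b$ be the part where this value lies in $(2^{b-2},2^{b+1})$. Between consecutive points of $S_b$, either the whole subpath lies in the zone or a length of at least $2^{b-2}$ does. These points are at most $2^{b+1}$ apart, so $\mathrm{MST}(S_b)$ is at most 8 times the length of the zone. Each location lies in at most three zones. Hence $\sum_b\mathrm{MST}(S_b)\le48\,\mathrm{MST}(S)$. ∎

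The learning rule of Xu and Moseley predicts only vertices whose frequency exceeds a threshold $\theta$. Such a threshold by itself bounds the loss from fixing the routes of the predicted vertices.

**Corollary 19.** *Given $X$ and $\theta$, there is a random tree with $\mathbb E\,c(\mathcal T[S])\le O(\log\frac2\theta)\,\mathbb E\,\mathrm{MST}(S)$ for every distribution of terminal sets in which each point has probability at least $\theta$.*

*Proof.* Choose $t\ge1$ with $\theta/2\le q_0\le\theta$. Then $\mathbb E\chi^S$ is a load, and $K_0=X$. Lemma 5 gives $W\le16\,\mathbb E\,\mathrm{MST}(S)/\theta$. Apply Theorem 1 with $\varepsilon=\theta/2$. ∎

**Corollary 20.** *Given $s\ge2$ terminal sets, one can sample in polynomial time a tree that has expected cost $O(\log s)\,\mathrm{MST}(S)$ on each of them.*

*Proof.* Attach points that lie in no given set directly to $o$. For every other $u\ne o$, let $\lambda(u)$ be the least value of $\mathrm{MST}$ among the given sets containing $u$. The band $X_b=\{o\}\cup\{u:s^b\le\lambda(u)<s^{b+1}\}$ has $\mathrm{MST}(X_b)\le2s^{b+2}$. Apply Theorem 1 to each band with $\varepsilon=s^{-2}$.

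A given set with $s^m\le\mathrm{MST}(S)<s^{m+1}$ pays only in bands $b\le m$. In band $b$ its expected cost is at most $O(\log s)\min\{\mathrm{MST}(S),s^{b+2}\}+2s^b$. These terms sum to $O(\log s)\,\mathrm{MST}(S)$. ∎

Theorem 13 shows that Corollaries 19 and 20 are tight. They also hold for tours through a depot $o$, as do Theorems 1, 14 and 17. Indeed, visiting $S$ in a fixed depth-first order of $\mathcal T$ costs at most $2c(\mathcal T[S])$, while every tour of $S$ costs at least $\mathrm{MST}(S)$. In particular, a priori TSP with a depot and $s$ scenarios has a randomized $O(\log s)$-approximation.

## 5 Conclusion

The linear loss of OAPT comes from its choice of tree. At any prescribed error level, routes drawn in advance match the optimal adaptive guarantee up to a constant factor. When the error is unknown, one deterministic tree still loses only a polylogarithm of it. We have not determined whether a single distribution achieves $O(\log(2+W/\mathrm{MST}(S)))$ for all $S$ at once, or whether the deterministic trees can be found in polynomial time.

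## Appendix: Omitted Proofs

**Proof of Theorem 13.** Start with a unit edge that has $o$ as one end. In stage $i=1,\dots,\ell$, replace every edge by two parallel *sides*, each a path of two edges of length $2^{-i}$. The final graph has total length $2^\ell$, so its metric has $W\le2^\ell$.

First request the two original vertices. In stage $i$, one fair coin selects the first or the second side of every edge on the current path, and the midpoints of the selected sides are requested. Each of the $2^\ell$ outcomes is the vertex set of a shortest path of length 1, and every vertex occurs in some outcome.

Expand the algorithm's purchases into paths of the graph. Consider one of the $2^{i-1}$ edges treated in stage $i$. Let $f_1$ and $f_2$ be the lengths already bought inside its two sides, including their later refinements. If side 1 is selected, the algorithm must buy at least $2^{-i}-f_1$ more inside it during this stage, and length $f_2$ is abandoned in side 2. The other outcome is symmetric. So the expected sum of new and abandoned length is at least $2^{-i}$ per edge, or $\frac12$ per stage.

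A purchased edge is counted at most once as new and at most once as abandoned. Twice the expected cost is therefore at least $\ell/2$. ∎
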